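\documentclass[12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EG}{\mathit{EG}}
\newcommand{\FIEG}{\mathit{FIEG}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{frontmatter}

\title{Cointegration by Parts, Path by Path:\\ An Elementary Proof of the Null Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cointegration confined to part of a sample can be detected by minimizing the Engle--Granger
statistic over windows. Kvist and Vera-Vald\'es (2026) obtain the null limit of this minimum from
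convergence to stochastic integrals and the asymptotic theory of the augmented Dickey--Fuller test.
We give a self-contained proof that uses neither. Once the residuals are passed through their own
fitted lag polynomial, the numerator of the statistic telescopes exactly, whatever the lag order.
The limit can then be computed along a single path, and uniformity over windows follows from
compactness. One argument covers forward, backward, and doubly-flexible windows, all three
deterministic specifications, and both fixed and growing lag orders, with $p^3/T\to0$ relaxed to
$p^2/T\to0$. The original lag condition leaves two points implicit. We make them explicit and show
by counterexample that the theorem is false without them.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The residual-based test of \citet{EG87} is a standard way of deciding whether integrated series
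share a long-run relationship. The Engle--Granger [EG] statistic is obtained by regressing one
series on the others by Ordinary Least Squares [OLS] and applying the Augmented Dickey--Fuller
[ADF] test to the residuals. A relationship that lasts for only part of the record may escape this
test. For that reason, \citet{KV26}, henceforth KV, compute the statistic on many windows and keep
the smallest value. Their main result, Theorem~3.1, gives the null limit of the Forward-Infimum
Engle--Granger [FIEG] statistic.

The difficult part of that theorem is the lag augmentation. Under the null, the first-stage
coefficient has a random limit that changes with the window. So does the serial correlation that
the lags must remove. The proof in KV combines a quadratic-variation bound on Gram matrices,
convergence to stochastic integrals \citep{H92}, and weak convergence of a process indexed by
windows. For the lags it appeals to single-window ADF theory, whose uniform validity is asserted in
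Step~3 of the proof of their Lemma~A.2.

In this paper, we replace that machinery by an algebraic identity, a bound on the inverse of a
Toeplitz matrix, and a subsequence argument. All three are proved here, in a few lines each. No
stochastic integral appears, no tightness of the window process has to be checked, and no limit
theorem for unit root or cointegration tests is invoked. The only advanced tool is Skorokhod's
representation theorem.

One qualification belongs at the start. KV assume that the error of the cointegrating regression
has an autoregressive representation. They do not say for which coefficient vector, which is
unidentified under the null, or with what kind of innovations. On the weakest reading of these
words the theorem is false, so that version cannot be proved. We take the representation to hold
for every coefficient vector. With independent and identically distributed [i.i.d.] innovations, as
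in the work of \citet{SD84} on which KV rely, nothing more is needed. With merely uncorrelated
innovations, we also need a law of large numbers for the autocovariances.

Section~\ref{sec:method} explains the idea and its origins. Section~\ref{sec:theory} states the
theorem, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion}
concludes. The proof is in \ref{app:theory}.

\section{Methodology}\label{sec:method}

Without lags, the numerator of the Dickey--Fuller statistic of a series $e_t$ is
$\sum e_{t-1}\Delta e_t$. It can be summed in closed form, because
\begin{equation}\label{eq:square}
  2e_{t-1}\Delta e_t=e_t^2-e_{t-1}^2-(\Delta e_t)^2 .
\end{equation}
With lags, the numerator is $\sum e_{t-1}\hat\nu_t$, where $\hat\nu_t=\hat\phi(L)\Delta e_t$ is the
residual from regressing $\Delta e_t$ on its own $p$ lags. The usual next step replaces $\hat\nu_t$
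by a population innovation, which leads to a stochastic integral and to remainder terms that must
be controlled on every window.

We keep the fitted polynomial instead, and apply it to the levels, $f_t=\hat\phi(L)e_t$. Then
$\hat\nu_t=\Delta f_t$. Moreover, $f_{t-1}$ differs from $\hat\phi(1)e_{t-1}$ by a combination of
the lagged differences, to which $\hat\nu_t$ is orthogonal. Hence
\[
  \hat\phi(1)\sum e_{t-1}\hat\nu_t=\sum f_{t-1}\Delta f_t ,
\]
and Equation~\eqref{eq:square} applies again, with no remainder. This holds for any list of
numbers, so it does not matter that $e_t$ is a residual which depends on the whole window. It
remains to see that $\hat\phi$ converges, and that is a question about linear equations.

\subsection{Relation to the Existing Literature}\label{sec:related}

The argument draws on three bodies of work.

The first concerns residual-based and subsample tests. \citet{PO90} derive the single-window limit.
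They also point out that the residual is a random combination of the series, so that a fixed lag
order is generally inadequate. Example~\ref{ex:one} is an instance of their observation. Extrema of
unit root statistics over windows are studied by \citet{BLS92} and \citet{PSY15}. Extrema of
residual-based statistics are taken over break dates by \citet{GH96} and over subsamples by
\citet{DM10}, the closest precedent for the tests. The statistics and the limit treated here are
those of KV.

The second concerns the algebra of unit root statistics. Equation~\eqref{eq:square} is classical
\citep[see][]{P87}, and it underlies the modified statistics of \citet{S99} and \citet{PN96}.
Splitting a lag polynomial into its value at one and a differenced remainder is the
Beveridge--Nelson device \citep[see][]{PS92}. Our step is to apply both to the fitted polynomial,
where orthogonality removes the remainder exactly.

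The third concerns long autoregressions \citep{B74,SD84}. For one observed series on one window,
\citet{CP02} allow $p=o(T^{1/2})$, and \citet{PP18} go beyond linear processes.
Lemma~\ref{lem:baxter} is the inequality of \citet{B63}, a standard tool in this area, and we
include its classical proof. Finally, deducing uniform convergence from convergence along sequences
is the idea behind the extended continuous mapping theorem \citep[Section~1.11]{VW96}.

\section{Theoretical Establishment}\label{sec:theory}

We first set out the model, the statistics, and the assumptions, and then state the theorem.

\begin{definition}[Model]\label{def:model}
Let $x_t\in\mathbb R^N$ and $y_t\in\mathbb R$ satisfy
\[
  y_t=\theta^\top d_t+\beta^\top x_t+\varepsilon_t,\qquad
  w_t:=(x_t^\top,y_t)^\top=w_0+\sum_{s=1}^t u_s,\qquad t=1,\dots,T.
\]
Here $d_t=d(t/T)$, where $d$ is absent in Case~$\mathrm n$, $d(s)=1$ in Case~$\mathrm c$, and
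$d(s)=(1,s)^\top$ in Case~$\mathrm{ct}$.
\end{definition}

Adding linear combinations of $d_t$ to the series changes none of the residuals below. In
particular, drifts are covered in Case~$\mathrm{ct}$.

Fix $r_0\in(0,1)$ and let $\mathcal R(r_0)=\{(r_1,r_2)\in[0,1]^2:r_2-r_1\ge r_0\}$. For a window in
this set, put $t_1=\lfloor Tr_1\rfloor$ and $t_2=\lfloor Tr_2\rfloor$. Let
$e_t=y_t-\hat\theta^\top d_t-\hat\beta^\top x_t$ be the OLS residuals on $t_1<t\le t_2$. The
statistic $\EG(r_1,r_2)$ is the OLS $t$-ratio of $\gamma$ in
\begin{equation}\label{eq:adf}
  \Delta e_t=\gamma e_{t-1}+\sum_{j=1}^p\psi_j\Delta e_{t-j}+\nu_t,
  \qquad t_0<t\le t_2,\quad t_0:=t_1+p+1,
\end{equation}
and is set to zero should it be undefined. The forward statistic is
$\FIEG(r_0)=\inf_{r\in[r_0,1]}\EG(0,r)$.

Write $a(\beta)=(-\beta^\top,1)^\top$ and $v_t(\beta)=a(\beta)^\top u_t$. Up to a constant,
$v_t(\beta)$ is the increment $\Delta\varepsilon_t$ associated with the coefficient $\beta$.

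\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $T^{-1/2}\sum_{t=1}^{\lfloor Ts\rfloor}u_t\Rightarrow B(s)$, where $B=(B_x^\top,B_y)^\top$ is
a Brownian motion with positive definite covariance matrix
$\Omega=\lim_T T^{-1}\E[(\sum_{t=1}^Tu_t)(\sum_{t=1}^Tu_t)^\top]$.
\item For each $\beta\in\mathbb R^N$, $v_t(\beta)$ is covariance stationary and has an
autoregressive representation. That is, $\phi_\beta(L)v_t(\beta)$ is white noise with variance
$\sigma_\beta^2>0$, where $\phi_\beta(0)=1$ and both $\phi_\beta$ and $1/\phi_\beta$ are power
series with absolutely summable coefficients. The lag order $p=p(T)$ is deterministic and common to
all windows. Either $p$ is fixed and every $\phi_\beta$ has degree at most $p$, or $p\to\infty$ and
$p^2/T\to0$.
\item For each $\beta$, with $c_h(\beta)=\E[v_t(\beta)v_{t-h}(\beta)]$,
\[
  \rho_T(\beta):=\frac1T\sum_{h=0}^p\max_{m\le T}
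  \Bigl|\sum_{t=h+1}^m\{v_t(\beta)v_{t-h}(\beta)-c_h(\beta)\}\Bigr|\to0
  \quad\text{in probability}.
\]
\end{enumerate}
\end{assumption}

Part~(i) is the functional central limit theorem assumed by KV. Since $\Omega$ is positive
definite, it contains the null hypothesis that $\varepsilon_t\sim I(1)$ throughout the sample.

Part~(ii) states their two lag regimes, with a weaker rate condition. It is imposed for every
$\beta$ because, under the null, every $\beta$ gives an equally valid version of the model, and
Equation~\eqref{eq:adf} is fitted to whichever one the data select. For fixed $p$, this is what
correct specification of that equation means.

Part~(iii) follows from part~(ii) when the innovations are i.i.d.\ (Lemma~\ref{lem:lln}). We list
it so that dependent innovations are covered too. KV also use convergence of the sample second
moments of the increments, in Step~2 of the proof of their Lemma~A.2. With growing lags, parts~(ii)
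and~(iii) both hold for every absolutely summable vector linear process with i.i.d.\
finite-variance innovations and positive definite spectral density; see \ref{app:assumptions}.

The limit $\Q(r_1,r_2)$ is the Dickey--Fuller functional of the residual from projecting $B_y$ on
$(d,B_x)$ over the window. It is written out in Equation~\eqref{eq:Q}.

\begin{thm}[Infimum Engle--Granger]\label{thm:main}
Let Definition~\ref{def:model} and Assumption~\ref{ass:main} hold. In each deterministic case, and
for every non-empty $\mathcal W\subseteq\mathcal R(r_0)$,
\[
  \inf_{(r_1,r_2)\in\mathcal W}\EG(r_1,r_2)\xrightarrow{d}\inf_{(r_1,r_2)\in\mathcal W}\Q(r_1,r_2).
\]
In particular, $\FIEG(r_0)\xrightarrow{d}\inf_{r\in[r_0,1]}\Q(0,r)$.
\end{thm}

The last assertion is Theorem~3.1 of KV. Fixing $r_2$, or taking $\mathcal W=\mathcal R(r_0)$,
gives their Theorems~B.1 and~B.2 on the backward and doubly-flexible statistics.

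\section{Examples: The Role of the Assumptions}\label{sec:examples}

One might hope to require part~(ii) for a single $\beta$, or to drop part~(iii). The two examples
below rule this out. In both, we take $N=1$, Case~$\mathrm n$, $w_0=0$, and $x$ independent of $y$.
The model is written with $\beta=0$, so that $\varepsilon_t=y_t$. Replacing $y_t$ by
$y_t+\beta x_t$ gives the same statistics for any other $\beta$.

\begin{example}[A single coefficient vector]\label{ex:one}
Let $\Delta y_t$ and $\zeta_t$ be i.i.d.\ $N(0,1)$, and let
$\Delta x_t=\frac13\Delta x_{t-1}+\frac23\zeta_t$ be stationary. Take $p=0$, the correct order for
the random walk $\varepsilon_t$.
\end{example}

\begin{example}[No law of large numbers]\label{ex:two}
Let $\zeta_i\sim N(0,\frac12)$, and let $\chi_i$ be symmetric with variance $\frac12$ and
$\mathbb P(\chi_i\ne0)=2^{-i}$, all independent. Cut the indices $i\ge1$ into consecutive blocks of
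lengths $1,2,3,\dots$. Let $\Delta x_1,\Delta x_2,\dots$ pass through each block twice, first as
$\zeta_i+\chi_i$ and then as $\zeta_i-\chi_i$. For $t\le0$, use independent standard normals.
Either let $p$ be fixed and $\Delta y_t$ be i.i.d.\ $N(0,1)$, or let $p\to\infty$ with $p^4/T\to0$
and let $\Delta y_t$ be any Gaussian autoregression of the kind in part~(ii).
\end{example}

\begin{proposition}\label{prop:examples}
Example~\ref{ex:one} satisfies parts~(i) and~(iii) of Assumption~\ref{ass:main}, and part~(ii) for
$\beta=0$. Example~\ref{ex:two} satisfies parts~(i) and~(ii). In both, $\FIEG(r_0)$ converges to a
distribution different from that of $\inf_{r\in[r_0,1]}\Q(0,r)$.
\end{proposition}

The proof is in \ref{app:assumptions}. It plays no part in the proof of the theorem.

\section{Conclusion}\label{sec:conclusion}

The numerator of the ADF statistic telescopes for every lag order. As a result, the null limit of
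the infimum Engle--Granger statistics follows from a computation with sequences of numbers, and
searching over windows adds only a compactness argument.

Two limitations remain. First, like the theorem of KV, ours concerns the null hypothesis and a
deterministic lag rule. We have not treated power or lag selection by information criteria. Second,
the fixed-lag regime is restrictive: Example~\ref{ex:one} shows that serial correlation in the
increments of the regressor alone can change the limit.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{Limiting Objects, Supporting Lemmas, and Proofs}\label{app:theory}

Lemma~\ref{lem:indep} shows that the limit is well defined. The next three lemmas involve no
probability: Lemma~\ref{lem:identity} is the telescoping identity, Lemma~\ref{lem:baxter} bounds
the inverse of the lag covariance matrix, and Lemma~\ref{lem:path} combines them to find the limit
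of the $t$-ratio. The theorem follows by applying Lemma~\ref{lem:path} to almost every path.

\subsection{The Limiting Objects}

For a window $(r_1,r_2)$, choose $(\vartheta,b)$ to minimize $\int_{r_1}^{r_2}g(s)^2\,\mathrm ds$,
where $g=B_y-\vartheta^\top d-b^\top B_x$. Put $\omega=\{a(b)^\top\Omega\,a(b)\}^{1/2}>0$ and
\begin{equation}\label{eq:Q}
  \Q(r_1,r_2)=\frac{g(r_2)^2-g(r_1)^2-(r_2-r_1)\,\omega^2}
                   {2\omega\bigl\{\int_{r_1}^{r_2}g(s)^2\,\mathrm ds\bigr\}^{1/2}} .
\end{equation}
This is the functional of KV, whose process $W_{\hat\varepsilon,r_1,r_2}$ equals $g/\omega$.

\begin{lemma}[Non-degeneracy]\label{lem:indep}
Almost surely, the coordinates of $(d,B_x,B_y)$ are linearly independent on every interval of
positive length.
\end{lemma}

\begin{proof}
Every such interval contains one with rational endpoints, so it suffices to treat a fixed interval.
The second differences of $B$ over $N+1$ disjoint subintervals are independent non-degenerate
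Gaussian vectors, and so span $\mathbb R^{N+1}$ almost surely. If $\alpha^\top B+\delta^\top d=0$
on the interval, then $\alpha^\top B$ is affine there, so $\alpha$ is orthogonal to all these
vectors. Hence $\alpha=0$, and then $\delta=0$.
\end{proof}

On this event, the Gram matrix of $(d,B_x)$ is invertible and $\int_{r_1}^{r_2}g^2>0$ for every
window. Therefore $(\vartheta,b)$, $\omega$, and $\Q$ are continuous functions on
$\mathcal R(r_0)$.

\subsection{Supporting Lemmas}

In this subsection, the $e_t$, $t_1<t\le t_2$, are arbitrary real numbers. Sums over $t$ run over
the $n=t_2-t_0$ rows of Equation~\eqref{eq:adf}. Regress $\Delta e_t$ on its $p$ lags alone, write
the residual as $\hat\nu_t=\sum_{j=0}^p\hat\phi_j\Delta e_{t-j}$ with $\hat\phi_0=1$, and set
\[
  \hat\phi(1)=\sum_{j=0}^p\hat\phi_j,\qquad f_t=\sum_{j=0}^p\hat\phi_je_{t-j},\qquad
  \hat\sigma^2=\frac1n\sum_t\hat\nu_t^2,\qquad A=\sum_te_{t-1}\hat\nu_t .
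\]

\begin{lemma}[Telescoping identity]\label{lem:identity}
$2\hat\phi(1)A=f_{t_2}^2-f_{t_0}^2-n\hat\sigma^2$.
\end{lemma}

\begin{proof}
The difference $\hat\phi(1)e_{t-1}-f_{t-1}=\sum_{j=1}^p\hat\phi_j\sum_{i=1}^j\Delta e_{t-i}$ is a
combination of the regressors, so it is orthogonal to $\hat\nu_t=\Delta f_t$. Thus
$2\hat\phi(1)A=\sum_t2f_{t-1}\Delta f_t=\sum_t(f_t^2-f_{t-1}^2-\hat\nu_t^2)$.
\end{proof}

For a vector or a Laurent series, $\norm\cdot$ denotes the sum of the absolute values of the
coefficients. For a matrix, it denotes the induced norm, the largest absolute column sum. Both
norms are submultiplicative. Fix $\sigma>0$ and a real power series $\phi$ with $\phi_0=1$ such
that $\phi$ and $1/\phi$ are power series of finite norm. Then $\phi$ has no zero on $[0,1]$, so
$\phi(1)>0$. Put
\begin{equation}\label{eq:c}
  c(z)=\sum_{h\in\mathbb Z}c_hz^h=\frac{\sigma^2}{\phi(z)\phi(1/z)},\qquad
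  \tau_p=\sum_{j>p}|\phi_j| .
\end{equation}
For $0\le i,j\le p$, let $G_{ij}=c_{i-j}$ and
$\hat G_{ij}=n^{-1}\sum_t\Delta e_{t-i}\Delta e_{t-j}$, so that $\norm G\le\norm c$. Let $H$ and
$\hat H$ be the blocks with $i,j\ge1$. Terms involving these blocks are absent when $p=0$.

\begin{lemma}[Baxter's inequality]\label{lem:baxter}
There is a constant $C$, depending only on $\phi$ and $\sigma$, such that $\norm{H^{-1}}\le C$
whenever $\norm{1/\phi}\,\tau_p\le\frac12$.
\end{lemma}

\begin{proof}
Identify $V\in\mathbb R^p$ with $\sum_{j=1}^pV_jz^j$. Split $cV=P_-+P_0+P_+$ into the powers below
$1$, from $1$ to $p$, and above $p$, so that $P_0=HV$. The series $\phi cV=\sigma^2V/\phi(1/z)$ has
no powers above $p$, whereas $\phi P_+$ has only such powers. Hence $-\phi P_+$ is the part of
$\phi P_0+\phi P_-$ above $p$. Only the $\phi_j$ with $j>p$ can move a term of $P_-$ that far, so
\[
  \norm{P_+}\le\norm{1/\phi}\,\norm{\phi P_+}
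  \le\norm{1/\phi}\bigl(\norm\phi\,\norm{P_0}+\tau_p\norm{P_-}\bigr).
\]
Since $c(z)=c(1/z)$, reflecting the powers by $j\mapsto p+1-j$ gives the same bound with $P_+$ and
$P_-$ exchanged. Adding the two yields
$\norm{P_+}+\norm{P_-}\le4\norm{1/\phi}\,\norm\phi\,\norm{P_0}$. Therefore
$\norm V\le\norm{1/c}\,\norm{cV}\le\sigma^{-2}\norm\phi^2(1+4\norm{1/\phi}\,\norm\phi)\norm{HV}$.
\end{proof}

\begin{lemma}[The limit along one path]\label{lem:path}
Let $0\le t_1<t_2\le T$, $p$, and the numbers $e_t$ depend on $T$, with $t_1/T\to r_1$,
$t_2/T\to r_2>r_1$, $p/T\to0$, and $\tau_p\to0$. Let $g$ be continuous on $[0,1]$ with
$\int_{r_1}^{r_2}g^2>0$, and suppose that
\[
  \text{\upshape(a)}\ \max_{t_1<t\le t_2}|T^{-1/2}e_t-g(t/T)|\to0,\qquad
  \text{\upshape(b)}\ \norm{\hat G-G}\to0 .
\]
Then the $t$-ratio of $\gamma$ in Equation~\eqref{eq:adf} is defined for large $T$ and converges to
the right-hand side of Equation~\eqref{eq:Q}, with $\omega=\sigma/\phi(1)=c(1)^{1/2}$.
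\end{lemma}

\begin{proof}
\emph{Step 1. The fitted polynomial.} By (b) and Lemma~\ref{lem:baxter}, $\norm{\hat G}$ is bounded
and $\norm{\hat H^{-1}}\le2C$ for large $T$. Let $\iota=(1,0,\dots,0)^\top$ and
$\phi^{(p)}=(\phi_0,\dots,\phi_p)^\top$. The normal equations read
$\hat G\hat\phi=\hat\sigma^2\iota$. The series $c\phi=\sigma^2/\phi(1/z)$ has constant term
$\sigma^2$ and no positive powers, so $\norm{G\phi^{(p)}-\sigma^2\iota}\le\norm c\,\tau_p$. With
(b), this gives
\[
  \bigl\lVert\hat G(\hat\phi-\phi^{(p)})-(\hat\sigma^2-\sigma^2)\iota\bigr\rVert\to0 .
\]
The first entry of $\hat\phi-\phi^{(p)}$ is zero. Hence the last $p$ rows and the bound on
$\hat H^{-1}$ give $\norm{\hat\phi-\phi^{(p)}}\to0$, and the first row then gives
$\hat\sigma^2\to\sigma^2$. In particular, $\norm{\hat\phi}$ is bounded and
$\hat\phi(1)\to\phi(1)$.

\emph{Step 2. The numerator.} By (a) and $p/T\to0$, $T^{-1/2}e_{t_2-j}\to g(r_2)$ uniformly in
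$0\le j\le p$. Step~1 then gives $T^{-1/2}f_{t_2}\to\phi(1)g(r_2)$, and likewise
$T^{-1/2}f_{t_0}\to\phi(1)g(r_1)$. By Lemma~\ref{lem:identity},
\[
  A/T\to\tfrac12\phi(1)\bigl\{g(r_2)^2-g(r_1)^2-(r_2-r_1)\,\omega^2\bigr\}.
\]

\emph{Step 3. The denominator.} Regressing $e_{t-1}$ on the $p$ lagged differences leaves the sum
of squares $D=\sum_te_{t-1}^2-n\,m^\top\hat H^{-1}m$, where
$m_j=n^{-1}\sum_te_{t-1}\Delta e_{t-j}$. Writing $e_{t-1}=e_{t-j-1}+\sum_{i=1}^j\Delta e_{t-i}$ and
using Equation~\eqref{eq:square},
\[
  m_j=\frac{e_{t_2-j}^2-e_{t_0-j}^2}{2n}-\frac{\hat G_{jj}}2+\sum_{i=1}^j\hat G_{ij}.
\]
This is bounded uniformly in $j$, by (a) and the bound on $\norm{\hat G}$. Thus
$|m^\top\hat H^{-1}m|\le2Cp\max_jm_j^2=o(T)$, and (a) gives $D/T^2\to\int_{r_1}^{r_2}g^2$.

By partitioned regression, $\hat\gamma=A/D$, and the residual variance in Equation~\eqref{eq:adf}
is $s^2=(n\hat\sigma^2-A^2/D)/(n-p-1)\to\sigma^2$. The $t$-ratio is $A/(s\sqrt D)$, and the claim
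follows because $\phi(1)/\sigma=1/\omega$.
\end{proof}

\subsection{Proof of the Main Theorem}

We use Skorokhod's representation theorem: random elements of a separable metric space that
converge in distribution have copies, on one probability space, that converge almost surely
\citep[Theorem~6.7]{B99}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1. Fixing a path.} By Lagrange interpolation, there are points $\beta_1,\dots,\beta_K$
and polynomials $\lambda_1,\dots,\lambda_K$ such that $F(\beta)=\sum_k\lambda_k(\beta)F(\beta_k)$
for every polynomial $F$ of degree at most two on $\mathbb R^N$. Let
$\xi_T(s)=T^{-1/2}w_{\lfloor Ts\rfloor}$. Assumption~\ref{ass:main} gives
$(\xi_T,\sum_k\rho_T(\beta_k))\Rightarrow(B,0)$. Both $\rho_T$ and $\EG$ are functions of $\xi_T$,
and $B$ is continuous. By Skorokhod's theorem we may therefore assume that, almost surely,
\[
  \sup_s|\xi_T(s)-B(s)|\to0\qquad\text{and}\qquad\rho_T(\beta_k)\to0,\quad k=1,\dots,K.
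\]
Fix an outcome for which this and Lemma~\ref{lem:indep} hold. Take any sequence of windows in
$\mathcal R(r_0)$, one for each $T$, converging to some $(r_1,r_2)$. Let $\vartheta$, $b$, and $g$
belong to the limiting window. We apply Lemma~\ref{lem:path} with $\phi=\phi_b$ and
$\sigma=\sigma_b$. Then $c_h=c_h(b)$, and in both lag regimes $p/T\to0$ and $\tau_p\to0$.

\emph{Step 2. Condition (a).} Divided by $T$, the moments in the regression of $T^{-1/2}y_t$ on
$(d_t,T^{-1/2}x_t)$ are Riemann sums. They converge to the corresponding integrals of $(d,B)$ over
$[r_1,r_2]$, and the limiting Gram matrix is invertible. Hence
$(T^{-1/2}\hat\theta,\hat\beta)\to(\vartheta,b)$, which gives (a).

\emph{Step 3. Condition (b).} Define $\hat G(\beta)$ and $G(\beta)$ like $\hat G$ and $G$, with
$v_t(\beta)$ in place of $\Delta e_t$ and $c_h(\beta)$ in place of $c_h$. Each entry of
$n\{\hat G(\beta)-G(\beta)\}$ is a difference of two of the partial sums in $\rho_T(\beta)$, and
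each lag $h$ occurs at most twice in a column. Thus
$\norm{\hat G(\beta)-G(\beta)}\le4(T/n)\rho_T(\beta)$. Both matrices are quadratic in $\beta$, and
$\norm{G(\beta_k)}$ is bounded, so
\[
  \norm{\hat G(\hat\beta)-G(b)}\le\sum_k\Bigl\{\frac{4T}{n}|\lambda_k(\hat\beta)|\,\rho_T(\beta_k)
  +|\lambda_k(\hat\beta)-\lambda_k(b)|\,\norm{G(\beta_k)}\Bigr\}\to0 .
\]
In Cases~$\mathrm n$ and~$\mathrm c$, $\hat G=\hat G(\hat\beta)$. In Case~$\mathrm{ct}$,
$\Delta e_t$ differs from $v_t(\hat\beta)$ by the constant
$\hat\theta^\top\Delta d_t=O(T^{-1/2})$. Also
$\sum_tv_{t-j}(\hat\beta)=a(\hat\beta)^\top(w_{t_2-j}-w_{t_0-j})=O(T^{1/2})$, uniformly in $j$.
Hence $\norm{\hat G-\hat G(\hat\beta)}=O((p+1)/T)$. This proves (b).

\emph{Step 4. The infimum.} Since the autocovariances are absolutely summable,
$c(1)=\lim_TT^{-1}\E\{\sum_{t=1}^Tv_t(b)\}^2=a(b)^\top\Omega\,a(b)$. Lemma~\ref{lem:path} therefore
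shows that $\EG\to\Q(r_1,r_2)$ along the chosen windows. The same argument applies along any
subsequence of sample sizes.

It follows that $\sup_{\mathcal R(r_0)}|\EG-\Q|\to0$. Otherwise, by compactness, there would be a
convergent subsequence of windows on which $|\EG-\Q|$ stays away from zero. This is impossible,
since $\Q$ is continuous and both terms tend to its value at the limiting window. Finally,
$|\inf_{\mathcal W}\EG-\inf_{\mathcal W}\Q|\le\sup_{\mathcal R(r_0)}|\EG-\Q|$. The infima thus
converge almost surely for the copies, and in distribution for the original data.
\end{proof}

\section{Sufficient Conditions and Proof for the Examples}\label{app:assumptions}

This appendix verifies the statements made about Assumption~\ref{ass:main}. Here $|\cdot|$ is the
Euclidean norm of a vector or matrix.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $v_t(\beta)=\sum_{j\ge0}\pi_j^\top\eta_{t-j}$ with $\sum_j|\pi_j|<\infty$, where the $\eta_t$
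are i.i.d.\ scalars or vectors with mean zero and finite variance. If $p^2/T\to0$, then
$\E\rho_T(\beta)\to0$.
\end{lemma}

\begin{proof}
Let $\kappa_k=T^{-1}\E\max_{m\le T}|\sum_{t=1}^m(\eta_t\eta_{t-k}^\top-\E\eta_t\eta_{t-k}^\top)|$.
For $k\ge1$ the sum is a martingale, and Doob's inequality gives
$\kappa_k\le2T^{-1/2}\E|\eta_0|^2$. The strong law of large numbers and the uniform integrability
of $T^{-1}\sum_{t=1}^T|\eta_t|^2$ give $\kappa_0\to0$. Expanding the products,
\[
  \E\rho_T(\beta)\le\sum_{i,j}|\pi_i||\pi_j|\sum_{h=0}^p\kappa_{|h+j-i|}
  \le\Bigl(\sum_j|\pi_j|\Bigr)^2\Bigl\{\kappa_0+\frac{2(p+1)\E|\eta_0|^2}{\sqrt T}\Bigr\}\to0 .
  \qedhere
\]
\end{proof}

The same proof covers square-integrable, stationary, ergodic martingale differences with
$\sup_{k\ge1}\E(|\eta_0|^2|\eta_k|^2)<\infty$. For fixed $p$, the ergodic theorem gives part~(iii)
for every square-integrable, stationary, ergodic $u_t$.

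Turning to part~(ii), let $c(z)$ be an absolutely summable autocovariance generating function that
is positive on $|z|=1$. By the Wiener--L\'evy theorem \citep[Chapter~VI]{Z59}, the Fourier
coefficients $l_j$ of $\log c$ are then absolutely summable. Thus Equation~\eqref{eq:c} holds with
\begin{equation}\label{eq:factor}
  \phi(z)=\exp\Bigl(-\sum_{j\ge1}l_jz^j\Bigr),\qquad\sigma^2=\exp(l_0),
\end{equation}
and $\phi(L)$ turns the process into white noise. This applies to every $v_t(\beta)$ when $u_t$ has
mean zero, absolutely summable autocovariances, and a positive definite spectral density.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $c^y$ be the autocovariance generating function of $\Delta y_t$, and put
$c^*_\beta(z)=c^y(z)+\beta^2/2$. Let $\rho_T^*(\beta)$ be $\rho_T(\beta)$ centered at the
coefficients of $c^*_\beta$ instead of $c_h(\beta)$. We first show that, in both examples, part~(i)
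holds with $\Omega=\operatorname{diag}(1,c^y(1))$ and $\rho^*_T(\beta)\to0$ in probability.

\emph{Step 1. Example~\ref{ex:one}.} Here $\Delta x_t$ is a Gaussian autoregression with variance
$\frac12$ and long-run variance $1$, which gives part~(i). Since $p=0$, we have
$\rho_T^*=\rho_T$, and Lemma~\ref{lem:lln} applies. Part~(ii) holds at $\beta=0$ because
$v_t(0)=\Delta y_t$ is white noise.

\emph{Step 2. Example~\ref{ex:two}.} The variables $\zeta_i+\chi_i$ and $\zeta_i-\chi_i$ are
uncorrelated, so $\Delta x_t$ is white noise with variance $1$. Hence $v_t(\beta)$ has generating
function $c^y+\beta^2$. This is constant in the fixed-lag case and factors as in
Equation~\eqref{eq:factor} in the other, so part~(ii) holds.

Almost surely, only finitely many $\chi_i$ are non-zero. They change the partial sums by $O_p(1)$
and $\rho_T^*$ by $O_p((p+1)/T)$, and may be dropped. Then $x_t$ is the sum of two partial sums of
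the $\zeta_i$, each with $t/2+O(\sqrt t)$ terms. By Donsker's theorem,
$T^{-1/2}x_{\lfloor Ts\rfloor}$ converges to a standard Brownian motion, which gives part~(i).

Among the products $\Delta x_t\Delta x_{t-h}$ with $t\le T$, only $O(h\sqrt T)$ have their factors
in different passes. The others, centered at $\frac12$ if $h=0$, add up to two martingales, one for
the first passes and one for the second. By Doob's inequality, these products contribute
$O_p((p+1)^2/\sqrt T)=o_p(1)$ to $\rho^*_T$ in total. The products of $\Delta y$ with itself are
covered by Lemma~\ref{lem:lln}. For the mixed products, expand $\Delta y$ in its innovations and
apply Doob's inequality conditionally on $x$, which gives $O_p((p+1)/\sqrt T)$. Thus
$\rho_T^*(\beta)\to0$.

\emph{Step 3. The limit differs.} The function $c_\beta^*$ is quadratic in $\beta$ and has the form
of Equation~\eqref{eq:c}, with $\tau_p\to0$. The proof of Theorem~\ref{thm:main} therefore applies
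with its coefficients in place of $c_h(\beta)$. It gives
$\FIEG(r_0)\xrightarrow{d}\min_r\Q^*(0,r)$, where $\Q^*$ is Equation~\eqref{eq:Q} with
$\omega^2=c^y(1)+b^2$ replaced by $c^y(1)+b^2/2$.

In Case~$\mathrm n$ we have $g(0)=0$, so for $r_1=0$ Equation~\eqref{eq:Q} is strictly decreasing
in $\omega$. Hence $\Q^*(0,r)\ge\Q(0,r)$, strictly whenever $b\ne0$. With positive probability,
$B_x$ and $B_y$ both stay so close to the function $s\mapsto s$ that $b>0$ for all $r\in[r_0,1]$.
Thus $\min_r\Q^*(0,r)\ge\min_r\Q(0,r)$ almost surely, with strict inequality on an event of
positive probability. The two distributions are therefore different.
\end{proof}

\end{document}
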